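# Conditioning and sample size for the exact solution of convex stochastic programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many scenarios are needed to find exactly the optimal solution of a convex stochastic program with $m$ variables. We use a condition number $\kappa_*$ which requires no second moments. For convex piecewise linear problems it is a reciprocal distance to ill-posedness, and it does not exceed the condition number of Shapiro, Homem-de-Mello and Kim. Given $K\ge1$, put $\gamma=\frac12\log(1+1/K)$. We construct an estimator, depending on $K$, which from $N\ge 3m/\gamma$ scenarios misses the solution with probability at most $(8N\gamma/m)^{10m}e^{-N\gamma}$ whenever $\kappa_*\le K$. No estimator has a larger exponent uniformly over this class, and the worst-case sample size for error probability $\alpha\le1/4$ is of exact order $K(m+\log(1/\alpha))$. A second estimator, which needs no tuning, attains the large deviations exponent of the sample average approximation with a prefactor independent of the number of scenarios and linear pieces. Both estimators modify the sample average approximation, for which both bounds are false. The results concern sample size and not computing time.

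**Key words.** stochastic programming – condition number – sharp minima – large deviations – minimax sample size – Helly's theorem

## 1. Introduction

We study the problem

$$\operatorname*{Min}_{x\in S}\big\{f(x):=\mathbb E_P[h(x,\boldsymbol\xi)]\big\},\tag{1.1}$$

where the distribution $P$ of the random vector $\boldsymbol\xi$ is accessible only through an i.i.d. sample $\boldsymbol\xi^1,\dots,\boldsymbol\xi^N$. The following assumptions are in force throughout.

**(C1)** The set $S\subset\mathbb R^m$ is closed, convex and has more than one point.

**(C2)** Each function $h(\cdot,\xi):\mathbb R^m\to\mathbb R$ is convex, each $h(x,\cdot)$ is $P$-integrable, and (1.1) has an optimal solution $x_0$.

The problem is called *convex piecewise linear* if, in addition, $S$ is polyhedral, the functions $h(\cdot,\xi)$ are piecewise linear, and $P$ has a finite support $\Xi$. The sample average approximation (SAA) minimizes $\widehat f_N(x):=N^{-1}\sum_i h(x,\boldsymbol\xi^i)$ over $S$. We write "$\widehat x_N=x_0$" if $x_0$ is its only solution.

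For a convex piecewise linear problem with a unique solution, Shapiro and Homem-de-Mello [19] showed that there are nonzero feasible directions $d_1,\dots,d_\ell$ with the following property.

**(B)** For every sample, if $\widehat f_N'(x_0,d_j)>0$ for all $j$, then $\widehat x_N=x_0$.

Shapiro, Homem-de-Mello and Kim [20] used these directions to define the condition number

$$\kappa:=\max_{1\le j\le\ell}\frac{\mathbb V\mathrm{ar}[h'_{\boldsymbol\xi}(x_0,d_j)]}{[f'(x_0,d_j)]^2}.\tag{1.2}$$

Their Theorem 1 and its proof give

$$P(\widehat x_N\ne x_0)\le\ell e^{-N\beta},\qquad \lim_{N\to\infty}\frac1N\log P(\widehat x_N\ne x_0)=-\beta,\qquad \beta\approx\frac1{2\kappa}.\tag{1.3}$$

They conclude that the required sample size is roughly proportional to $\kappa$.

Two obstacles prevent (1.3) from being a guarantee in terms of $\kappa$ and $m$. The last relation comes from a Taylor expansion whose remainder is not controlled by $\kappa$, and $\beta$ can in fact be arbitrarily small for a fixed $\kappa$. Also, $\ell$ can be arbitrarily large already for $m=2$. The examples of section 4 show that both obstacles belong to the SAA method itself.

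We remove them by changing how the sample is used to compare two feasible points. Section 2 introduces a number $\kappa_*$, defined for every convex problem, such that $\kappa_*\le\kappa$ in the setting of [20]. For $K\ge 1$ put

$$\gamma=\gamma(K):=\frac12\log\Big(1+\frac1K\Big),\qquad\text{so that}\qquad\frac1{2K+1}\le\gamma\le\frac1{2K}.\tag{1.4}$$

Theorem 1 shows that $\gamma$ is exactly the best exponent which can be guaranteed when $\kappa_*\le K$, and gives a finite sample bound with this exponent. It implies that

$$N\ \ge\ (2K+1)\Big[\log\frac1\alpha+10m\log\Big(1+\frac1m\log\frac1\alpha\Big)+64m\Big]\tag{1.5}$$

scenarios suffice to find $x_0$ with probability $1-\alpha$. For $\alpha\le1/4$ this is optimal in the worst case up to an absolute factor, jointly in $K$, $m$ and $\alpha$. Theorem 2 retains the problem dependent exponent $\beta$ and dispenses with $\ell$. Neither theorem uses polyhedrality, finite support, Lipschitz constants or finite variance.

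The closest finite sample result known to us is in Shapiro, Dentcheva and Ruszczyński [18, section 5.3]. Suppose a convex problem has a sharp solution with modulus $c$, Lipschitz constant $L$ and sub-Gaussian increments with constant $\lambda$. Then the SAA method needs at most of order $(\lambda/c)^2[m\log(O(1)L/c)+\log(1/\alpha)]$ scenarios. Under those assumptions $\kappa_*\le(\lambda/c)^2$. Thus, for $\lambda\ge c$, the estimate (1.5) removes the tail condition and the Lipschitz term, although for a different estimator. Tian and Royset [21] establish exact identification of sharp solutions for all sufficiently large samples.

Other related work concerns approximate solutions. Bartl and Mendelson [2] treat heavy tails under second order conditions, Liu and Tong [12] obtain SAA bounds without metric entropy, Yang and Yuan [24] study a truncated SAA for linear objectives, and van Parys [23] studies optimal failure exponents for subgradient methods. The constant 2 in (1.5) parallels the sharp constant for estimating a scalar mean (Catoni [6], Lee and Valiant [11]).

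Several of our tools are borrowed. Estimation by pairwise tests goes back to Le Cam and Birgé [3]. It was developed for heavy tails by Lugosi and Mendelson [13] and, with trimmed means, by Oliveira and Resende [16]. Our test is built on the dual Kullback–Leibler statistic of the bandit literature (Honda and Takemura [10], Agrawal, Juneja and Glynn [1]), and we use an inequality for that statistic due to Ming, Ramdas, Shen, Wang and Waudby-Smith [14]. To treat all directions at once we adapt sample compression (see Floyd and Warmuth [9]) and the support constraint and discarding arguments of Calafiore and Campi [4] and Campi and Garatti [5]. The added difficulty is that a condition number says nothing about the scale of the directional derivatives, which may vary arbitrarily with the direction.

We denote by $T$ the closed tangent cone to $S$ at $x_0$. We write $\eta(d):=h'_{\boldsymbol\xi}(x_0,d)$ for the directional derivative of $h(\cdot,\boldsymbol\xi)$, and $\eta_i(d)$ for that of $h(\cdot,\boldsymbol\xi^i)$. These are finite, convex, positively homogeneous functions of $d$, and $\mathbb E\,\eta(d)=f'(x_0,d)$. Vector inequalities are componentwise, and $a_+:=\max\{a,0\}$. An *estimator* maps samples to points of $S$. It may depend on $S$ and $h$, but not on $P$. Error probabilities are read as outer probabilities if necessary.

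## 2. Condition number

Large positive values of $\eta(d)$ increase its variance, but they can only make $x_0$ look better. We therefore allow a random variable to be decreased before its coefficient of variation is computed. For an integrable $Y$ let

$$v(Y):=\inf\Big\{\frac{\mathbb V\mathrm{ar}[Z]}{(\mathbb EZ)^2}:\ Z\le Y,\ \ \mathbb EZ^2<\infty,\ \ \mathbb EZ>0\Big\},\qquad\inf\emptyset:=+\infty .$$

**Definition 1.** *The intrinsic condition number of problem* (1.1) *is*

$$\kappa_*:=\sup_{d\in T\setminus\{0\}}v(\eta(d)).\tag{2.1}$$

If $\kappa_*<\infty$, then $f'(x_0,d)>0$ on $T\setminus\{0\}$, so $x_0$ is the unique solution. Our main result is the following.

**Theorem 1.** *Let $K\ge1$ and let $\gamma$ be given by* (1.4).

(i) *For $N\ge3m/\gamma$ there is an estimator $\widetilde x_N$, depending on $K$, such that every problem satisfying* (C1), (C2) *and $\kappa_*\le K$ has*

$$P(\widetilde x_N\ne x_0)\le\Big(\frac{8N\gamma}m\Big)^{10m}e^{-N\gamma}.\tag{2.2}$$

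(ii) *In every dimension there are two convex piecewise linear problems, with the same $S$ and $h$ and with $\kappa_*\le\kappa=K$, such that for every $N$ every estimator errs on one of them with probability at least*

$$\tfrac12\exp\big(-N\gamma-\sqrt{3N\gamma}\,\big).\tag{2.3}$$

For the second result define

$$\beta:=\inf_{d\in T\setminus\{0\}}\ \sup_{t\ge0}\big\{-\log\mathbb E\,e^{-t\eta(d)}\big\}.\tag{2.4}$$

In the setting of [20] this is the constant in (1.3). Indeed, that constant is the corresponding minimum over any set with property (B), and any direction may be added to such a set.

**Theorem 2.** *For $N\ge5m$ there is an estimator $\bar x_N$, with no tuning parameter, such that every problem satisfying* (C1) *and* (C2) *has*

$$P(\bar x_N\ne x_0)\le\Big(\frac{3N}m\Big)^{6m}e^{-(N-4m)\beta}.\tag{2.5}$$

Before deriving the theorems we relate $\kappa_*$ to $\kappa$. The choice $Z=Y$ shows that, for a sharp solution, $\kappa_*$ is at most the supremum over $d$ of the ratios in (1.2). The next proposition says more. It identifies $\kappa_*$ as a reciprocal distance to ill-posedness, in the spirit of Renegar [17]. Its proof uses the familiar duality between the variance and the divergence $\chi^2(Q\|P):=\mathbb V\mathrm{ar}_P[dQ/dP]$ (see, e.g., Duchi and Namkoong [8]).

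**Proposition 1.** *Let the problem be convex piecewise linear with unique solution $x_0$. Let $\mathcal Q$ be the set of distributions on $\Xi$ under which $x_0$ is not the unique solution. Then*

$$1/\kappa_*=\inf_{Q\in\mathcal Q}\chi^2(Q\|P),$$

*and $\kappa_*\le\kappa$ for every set of directions with property* (B).

*Proof.* We first show that for a random variable $Y$ on $\Xi$ with $\mathbb EY>0$,

$$1/v(Y)=\inf\{\chi^2(Q\|P):\mathbb E_QY\le0\}.\tag{2.6}$$

If $\min Y>0$, both sides are infinite, so let $\min Y\le0$. If $Z\le Y$ and $\mathbb E_QY\le0$, the Cauchy–Schwarz inequality gives
$$\mathbb EZ\le\mathbb EZ-\mathbb E_QZ\le\big(\chi^2(Q\|P)\,\mathbb V\mathrm{ar}[Z]\big)^{1/2}.$$
This proves "$\le$" in (2.6).

The differentiable function $t\mapsto\mathbb E(1-tY)_+^2$ has a negative derivative at zero, and as $t\to\infty$ it either tends to infinity or is eventually constant. It therefore has a minimizer $t>0$. For $\omega:=(1-tY)_+$ we get $\mathbb E[\omega Y]=0$, and hence $\mathbb E\omega^2=\mathbb E\omega=:q\in(0,1)$. The distribution $Q$ with density $\omega/q$ has $\mathbb E_QY=0$ and $\chi^2(Q\|P)=(1-q)/q$. The variable $Z:=(1-\omega)/t\le Y$ has positive mean and $\mathbb V\mathrm{ar}[Z]/(\mathbb EZ)^2=q/(1-q)$. This proves (2.6).

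By piecewise linearity, $Q\in\mathcal Q$ if and only if $\mathbb E_Q\eta(d)\le0$ for some $d\in T\setminus\{0\}$. So (2.6) yields the first assertion.

Suppose now that $\mathbb E_Q\eta(d_j)>0$ for all $j$. Then $Q$ is a convex combination of nearby distributions with rational weights which satisfy the same inequalities. Each of them is the empirical distribution of a sample, so by (B) it has $x_0$ as its unique solution. Hence $Q\notin\mathcal Q$. Thus every $Q\in\mathcal Q$ has $\mathbb E_Q\eta(d_j)\le0$ for some $j$, and then $\chi^2(Q\|P)\ge1/v(\eta(d_j))\ge1/\kappa$. □

We now construct the estimators. Let $N\ge5m$, and put

$$n:=N-4m,\qquad u:=N/m\ge5 .$$

For $y\in\mathbb R^N$, let $y^\circ\in\mathbb R^n$ be obtained by sorting $y$ in nondecreasing order and deleting the first $2m$ and the last $2m$ entries. Call $W\subset\mathbb R^n$ a *rule* if it has these properties:

- it is invariant under permutations and under multiplication by positive numbers;
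- it contains every vector with strictly positive entries;
- $z\in W$ and $z'\ge z$ imply $z'\in W$;
- $W\cap(-W)=\emptyset$.

We say that $x$ *beats* $x'$ if

$$\big(h(x',\boldsymbol\xi^1)-h(x,\boldsymbol\xi^1),\ \dots,\ h(x',\boldsymbol\xi^N)-h(x,\boldsymbol\xi^N)\big)^\circ\in W.$$

Two points cannot beat each other, so at most one point of $S$ beats all the others. The estimator associated with $W$ returns that point if it exists, and a fixed point of $S$ otherwise. Convexity gives $h(x,\boldsymbol\xi^i)-h(x_0,\boldsymbol\xi^i)\ge\eta_i(x-x_0)$, and the map $y\mapsto y^\circ$ is monotone. Therefore the estimator returns $x_0$ outside the event

$$E_W:=\big\{(\eta_1(d),\dots,\eta_N(d))^\circ\notin W\ \text{ for some }d\in T\setminus\{0\}\big\}.\tag{2.7}$$

The estimator $\bar x_N$ is the one associated with $W_0:=\{z:\sum_iz_i>0\}$. Without the deletion step its comparisons would be those of the SAA method.

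The key lemma reduces (2.7) to a single deterministic direction. A *grid* is a finite set $\Gamma\subset[-1,+\infty]$ containing $-1$, $0$ and $+\infty$. Call $z\in\mathbb R^n$ *normalized* if it is nondecreasing and $z_1\in\{-1,0\}$. For such $z$, let $z^*\in\Gamma^{m+n}$ consist of $m$ copies of $z_1$ followed by the rounded entries of $z$, where rounding is defined as follows:

- if $z_1=-1$, a number is replaced by the least element of $\Gamma$ not below it;
- if $z_1=0$, a nonpositive number is replaced by $0$ and a positive one by $+\infty$.

**Lemma 1.** *Let $W$ be a rule and $\Gamma$ a grid. Let $B\subset(\mathbb R\cup\{+\infty\})^{m+n}$ be a permutation invariant Borel set such that $y\in B$ and $y'\le y$ imply $y'\in B$. Suppose that $z^*\in B$ for every normalized $z\notin W$. Then*

$$P(E_W)\le\big(16u^3|\Gamma|\big)^m\sup_{d\in T\setminus\{0\}}P\big((\eta_1(d),\dots,\eta_{m+n}(d))\in B\big).\tag{2.8}$$

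*Proof.* Let $\mathcal H$ consist of $T$ and the $2m$ sets $\{d\in T:\pm e_j^Td\ge1\}$, where $e_j$ are the coordinate vectors. A *label* consists of a set $H\in\mathcal H$, disjoint sets $I,J\subset\{1,\dots,N\}$ with $|I|=m$ and $|J|=N-3m=m+n$, and values $s_i\in\Gamma$ for $i\in I$. The number of labels is at most

$$(2m+1)\binom Nm\binom{N-m}{2m}|\Gamma|^m\le3^m(eu)^m(eu/2)^{2m}|\Gamma|^m\le(16u^3|\Gamma|)^m .$$

For each label let $D$ be the point of least Euclidean norm in the closed convex set

$$\{d\in H:\ \eta_i(d)\le s_i,\ i\in I\}.\tag{2.9}$$

If this set is empty or contains zero, let $D$ instead be a fixed element of $T\setminus\{0\}$. The set (2.9) depends measurably on $(\boldsymbol\xi^i)_{i\in I}$, and hence so does $D$. In particular, $D$ is independent of $(\boldsymbol\xi^j)_{j\in J}$. The probability that $(\eta_j(D))_{j\in J}\in B$ is therefore at most the supremum in (2.8). It remains to show that on $E_W$ this inclusion holds for some label.

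Fix a sample in $E_W$ and a direction $d$ as in (2.7). Renumber the sample so that $y_i:=\eta_i(d)$ is nondecreasing, and put $z:=y^\circ$. Since $z\notin W$, we have $z_1\le0$.

If $z_1<0$, rescale $d$ so that $z_1=-1$, and take $H:=T$. If $z_1=0$, rescale $d$ so that it lies in one of the other $2m$ sets of $\mathcal H$, and take that set as $H$. In either case $z$ is normalized and $z\notin W$. Let $s_i$, $1\le i\le N$, be the corresponding rounding of $y_i$. Then $s$ is nondecreasing and

$$(s_{m+1},\dots,s_{N-2m})=z^*\in B .$$

Put $C_i:=\{d'\in\mathbb R^m:\eta_i(d')\le s_i\}$. The set $H\cap C_1\cap\dots\cap C_N$ contains $d$. It does not contain zero, because $s_1=-1$ in the first case and $0\notin H$ in the second. Let $D$ be its point of least norm.

The convex set $H':=\{d'\in H:\|d'\|<\|D\|\}$ and the sets $C_1,\dots,C_N$ have empty intersection. By Helly's theorem, so do some $m+1$ of these sets. One of them is $H'$, since the $C_i$ have a common point. Let $I$ be the set of indices of the other $m$. Then $D$ is the point of least norm in (2.9).

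Finally, let $J$ consist of the first $N-3m$ indices outside $I$. Its $k$-th element is at most $k+m$. Since $\eta_j(D)\le s_j$ for all $j$ and $s$ is nondecreasing, we obtain $(\eta_j(D))_{j\in J}\le z^*$. This vector therefore belongs to $B$. □

*Proof of Theorem 2.* Take $W=W_0$ and
$$\Gamma:=\{-1,+\infty\}\cup\big(u^{-1}\mathbb Z\cap[-1,u+1]\big),$$
so that $|\Gamma|\le u(u+2)+3\le2u^2$. Let $B$ be the set of vectors whose $n$ smallest entries have a nonpositive sum.

Let $z$ be normalized with $\sum_iz_i\le0$. If $z_1=0$, then $z=0$ and $z^*\in B$. Let $z_1=-1$. For $i\le n-m$ we have $z_i\le u$, since otherwise the last $m+1$ entries would add up to more than $N$, while the rest add up to at least $-N$. Rounding increases each of these $n-m$ entries by at most $1/u$. Moreover, all partial sums of the nondecreasing vector $z$ are nonpositive. Hence the first $n$ entries of $z^*$ add up to at most $-m+(n-m)/u\le0$, and again $z^*\in B$.

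By the union bound and Chernoff's inequality, the supremum in (2.8) is at most $\binom{m+n}me^{-n\beta}\le(eu)^me^{-n\beta}$. Since $32e<3^6$, Lemma 1 gives (2.5). □

For Theorem 1 we need a rule that has exponent $\gamma$ at every scale. For a vector $z$ of any length, with entries in $\mathbb R\cup\{+\infty\}$, define

$$M_t(z):=\max_{0\le\lambda\le1}\prod_i\Big[1-\lambda+\lambda e^{2\gamma}(1-tz_i)_+^2\Big],\qquad G(z):=\inf_{t>0}M_t(z).\tag{2.10}$$

The function $G$ is Borel, symmetric, nonincreasing in each entry, and invariant under positive scaling. It equals one on strictly positive vectors. Part (a) of the next lemma is a sample counterpart of the lower bound for the Hellinger distance under given means and variances (Nishiyama [15]).

**Lemma 2.** (a) *For $z\in\mathbb R^k$ we have $G(z)G(-z)\ge e^{2k\gamma}$.*

(b) *If $Y_1,\dots,Y_k$ are i.i.d. and $v(Y_1)\le K$, then $P(G(Y_1,\dots,Y_k)\ge R)\le1/R$ for all $R>0$.*

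*Proof.* (a) Given $t,t'>0$, put $\lambda:=t'/(t+t')$ and $\lambda':=1-\lambda$, so that $\lambda t=\lambda't'$. For real $y$ let $A:=(1-ty)_+$ and $A':=(1+t'y)_+$. Then $\lambda A+\lambda'A'\ge1$, and by the Cauchy–Schwarz inequality

$$(\lambda'+\lambda e^{2\gamma}A^2)(\lambda'e^{2\gamma}A'^2+\lambda)\ge e^{2\gamma}(\lambda'A'+\lambda A)^2\ge e^{2\gamma}.$$

Multiplying over $y=z_1,\dots,z_k$ gives $M_t(z)M_{t'}(-z)\ge e^{2k\gamma}$.

(b) We use the following inequality from [14, Theorem 3.3]. If $V_1,\dots,V_k\ge0$ are independent with means at most one, then

$$P\Big(\max_{0\le\lambda\le1}\prod_i(1-\lambda+\lambda V_i)\ge R\Big)\le1/R.\tag{2.11}$$

We recall the argument for completeness. Let $\sigma_j$ be the $j$-th elementary symmetric polynomial and $A_j:=\sigma_j(V)/\binom kj$. The product in (2.11) is a convex combination of $A_0=1,A_1,\dots,A_k$. Writing $V_{-i}$ for $V$ without its $i$-th entry, we have

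$$(k-j)\tbinom kj(A_{j+1}-A_j)=\sum_i(V_i-1)\,\sigma_j(V_{-i}).$$

The indicator $\iota_j$ of the event $\max_{l\le j}A_l<R$ is nonincreasing in each $V_i$. Chebyshev's association inequality, applied conditionally on $V_{-i}$, gives $\mathbb E[(A_{j+1}-A_j)\iota_j]\le0$. Thus the sequence $A_j$, stopped when it first reaches $R$, has final mean at most one. Markov's inequality gives (2.11).

Now let $K'>K$. Choose $Z\le Y_1$ with $\mathbb EZ>0$ and $\mathbb V\mathrm{ar}[Z]\le K'(\mathbb EZ)^2$. For $t:=\mathbb EZ/\mathbb EZ^2$,

$$\mathbb E(1-tY_1)_+^2\le\mathbb E(1-tZ)^2=1-\frac{(\mathbb EZ)^2}{\mathbb EZ^2}\le\frac{K'}{1+K'}=:q\,e^{-2\gamma},$$

where $q>1$. Apply (2.11) to $V_i:=q^{-1}e^{2\gamma}(1-tY_i)_+^2$. This gives $P(G\ge R)\le P(M_t\ge R)\le q^k/R$. Finally, $q\to1$ as $K'\downarrow K$. □

By part (a), the set $W_K:=\{z\in\mathbb R^n:G(z)<e^{n\gamma}\}$ is a rule.

**Lemma 3.** *If $K\ge1$, $\kappa_*\le K$ and $N\ge5m$, then $P(E_{W_K})\le(7N/m)^{5m}e^{-N\gamma}$.*

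*Proof.* Put $\theta:=1+1/u$, $p:=\lceil u^2\rceil$, $a:=\theta^p$ and

$$\Gamma:=\{0,+\infty\}\cup\{-\theta^{-j}:0\le j\le p\}\cup\{\theta^j:-p\le j\le p\}.$$

Then $|\Gamma|=3p+4\le4u^2$ and $\theta^n\le e^m$. Since $u\ge5$, we have $\log a\ge u^2/(u+1)\ge5u/6$ and $\log(u+1)\le0.36u$. Also $\gamma\le0.35$. It follows that

$$a\ge u\qquad\text{and}\qquad a^2\ge(u+1)^3e^{u\gamma}.\tag{2.12}$$

We apply Lemma 1 with $B:=\{y:G(y)\ge e^{n\gamma-4m}\}$. Let $z$ be normalized with $G(z)\ge e^{n\gamma}$, and let $s$ be the vector of its rounded entries. We must show that

$$M_t(z^*)\ge e^{n\gamma-4m}\quad\text{for all }t>0.\tag{2.13}$$

The first $m$ entries of $z^*$ are nonpositive, so their factors in (2.10) are at least one. Hence $M_t(z^*)\ge M_t(s)$. If $z_1=0$, then $M_t(s)=M_\tau(z)$ for all sufficiently large $\tau$, and (2.13) follows. Assume from now on that $z_1=-1$.

Suppose first that $t>a/(u+1)$, and take $\lambda=1/(u+1)$ in (2.10). By (2.12), each of the first $m$ factors is at least $\lambda t^2\ge e^{u\gamma}$. Each of the other $n$ factors is at least $1-\lambda=1/\theta$. Thus $M_t(z^*)\ge e^{N\gamma-m}$, which implies (2.13).

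Suppose next that $t\le a/(u+1)$, and put $\tau:=\max\{\theta t,1/a\}$. We claim that

$$(1-\tau z_i)_+\le\theta^2(1-ts_i)_+\quad\text{for all }i.\tag{2.14}$$

There are four cases.

1. If $-1\le z_i\le-1/a$, then $s_i<0$ and $|z_i|\le\theta|s_i|$. Hence $1+\tau|z_i|\le\max\{1+\theta^2t|s_i|,\ 1+1/a\}\le\theta^2(1+t|s_i|)$.
2. If $|z_i|\le1/a$, then $\tau|z_i|\le1/u$ and $ts_i\le1/(u+1)$. The left side of (2.14) is at most $\theta$, and the right side is at least $\theta$.
3. If $1/a<z_i\le a$, then $s_i\le\theta z_i$, so $\tau z_i\ge ts_i$.
4. If $z_i>a$, then the left side of (2.14) is zero.

By (2.14), we have $e^{n\gamma}\le M_\tau(z)\le\theta^{4n}M_t(s)\le e^{4m}M_t(z^*)$. This proves (2.13).

Lemmas 1 and 2(b), together with $e^{4\gamma}\le4$, now give

$$P(E_{W_K})\le(64u^5)^me^{4m-n\gamma}\le(256e^4u^5)^me^{-N\gamma}.$$

Since $256e^4<7^5$, the lemma follows. □

The prefactor in Lemma 3 involves $N/m$, which would put an extra factor $\log K$ into the sample size. Averaging over short blocks removes it.

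*Proof of Theorem 1.* (i) Put $w:=N\gamma/m\ge3$ and $b:=\max\{1,\lfloor K/w\rfloor\}$. Form $N':=\lfloor N/b\rfloor$ disjoint blocks of $b$ observations, and average $h(\cdot,\boldsymbol\xi^i)$ over each block. This produces an i.i.d. sample of size $N'$ for a convex problem with the same $f$ and $x_0$. Averaging independent copies of $Z$ in the definition of $v$ shows that its intrinsic condition number is at most $K':=K/b\ge1$. Let $\widetilde x_N$ be the estimator associated with $W_{K'}$ for this sample, and put $\gamma':=\gamma(K')$.

We claim that

$$5m\le N'\le6w^2m\qquad\text{and}\qquad N'\gamma'\ge N\gamma-m.\tag{2.15}$$

The upper bound on $N'$ follows from $b\ge K/(2w)$ and $N=wm/\gamma\le3Kwm$. If $b=1$, then $N'\gamma'=N\gamma$ and $N'\ge3m/\gamma\ge5m$.

If $b\ge2$, then $b/K\le1/w$. By (1.4), $N/b\ge Nw/K\ge2w^2m\ge5m$, so $N'\ge5m$. Moreover,

$$\gamma'\ge\frac b{2K}\Big(1-\frac b{2K}\Big)\ge b\gamma\Big(1-\frac1{2w}\Big).$$

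Hence $N'\gamma'\ge N\gamma'/b-\gamma'\ge N\gamma-m/2-1/2$. This proves (2.15).

By Lemma 3, the error probability is at most $(42w^2)^{5m}e^{m}e^{-N\gamma}\le(8w)^{10m}e^{-N\gamma}$.

(ii) Let $S:=[0,1]\times\{0\}^{m-1}$ and $h(x,\xi):=\xi x_1$, where $\xi\in\{-1,1\}$. Under $P_\pm$ let $\mathbb E\boldsymbol\xi=\pm\rho$, with $\rho:=(1+K)^{-1/2}$. The two solutions are the two endpoints of $S$, and both problems have $\kappa=(1-\rho^2)/\rho^2=K$.

Write $1\pm\rho=e^{-\gamma\pm\tau}$. Then $\sinh\tau=K^{-1/2}$, so $\tau^2\le1/K\le3\gamma$. A sample whose entries add up to $\Sigma$ has probability $2^{-N}e^{-N\gamma\pm\tau\Sigma}$ under $P_\pm$. The sum of the two error probabilities is at least the sum, over all samples, of the smaller of these two numbers. That sum equals $e^{-N\gamma}\mathbb E\,e^{-\tau|\Sigma|}$, with the expectation taken over uniformly distributed signs. By Jensen's inequality it is at least $e^{-N\gamma-\tau\sqrt N}$. This gives (2.3). □

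## 3. Estimation of sample sizes

Let $N^*(m,K,\alpha)$ be the least $N$ with the following property: for all $S$ and $h$ in dimension $m$, some estimator errs with probability at most $\alpha$ under every $P$ for which (C1), (C2) and $\kappa_*\le K$ hold. Theorem 1 accounts for the dependence of $N^*$ on $\alpha$. A standard application of Fano's inequality shows that a term of order $Km$ is also needed.

**Proposition 2.** *Let $m\ge16$ and $K\ge1$. There is a finite family of convex piecewise linear problems, with common $S$ and $h$ and with $\kappa\le K$, such that for $N\le Km/256$ every estimator errs on one of them with probability at least $1/2$.*

*Proof.* Let $C\subset\{-1,1\}^m$ be a maximal set whose elements pairwise differ in at least $m/4$ coordinates. By Hoeffding's inequality, a Hamming ball of radius $m/4$ contains at most a fraction $e^{-m/8}$ of the cube. Hence $|C|\ge e^{m/8}$.

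Take $S:=\operatorname{conv}C$ and $h(x,\xi):=-\xi^Tx$. For $c\in C$, let $\boldsymbol\xi$ have under $P_c$ independent $\pm1$ components and mean $\rho c$, where $\rho^2:=4/(Km)$.

If $c'\in C$ differs from $c$ in $k\ge m/4$ coordinates, then $-\boldsymbol\xi^T(c'-c)$ has mean $2\rho k$ and variance at most $4k$. Thus $c$ is the unique solution under $P_c$, and the squared coefficient of variation in the direction $c'-c$ is at most $1/(\rho^2k)\le K$. These directions generate the tangent cone. Since means add and standard deviations are subadditive, the same bound holds in all feasible directions.

The Kullback–Leibler divergence of $P_c$ from the uniform distribution is at most $m\rho^2=4/K$. For $c$ uniform on $C$, the mutual information between $c$ and the sample is therefore at most $4N/K$. By Fano's inequality (see, e.g., Tsybakov [22, chapter 2]), the average error probability is at least

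$$1-\frac{4N/K+\log2}{m/8}\ge1-\frac18-\frac{\log2}2>\frac12.\qquad\square$$

**Corollary 1.** *Let $K\ge1$ and $0<\alpha<1$. If $\kappa_*\le K$ and*

$$N\gamma\ \ge\ \log\frac1\alpha+10m\log\Big(1+\frac1m\log\frac1\alpha\Big)+64m,\tag{3.1}$$

*in particular if* (1.5) *holds, then $P(\widetilde x_N\ne x_0)\le\alpha$. There are absolute constants $c_1,c_2>0$ such that for $\alpha\le1/4$,*

$$c_1K\Big(m+\log\frac1\alpha\Big)\le N^*(m,K,\alpha)\le c_2K\Big(m+\log\frac1\alpha\Big).\tag{3.2}$$

*Moreover, uniformly in $K\ge1$,*

$$N^*(m,K,\alpha)=(1+o(1))\,\frac{2\log(1/\alpha)}{\log(1+1/K)}\qquad\text{as }\ \frac{\log(1/\alpha)}m\to\infty.\tag{3.3}$$

*Proof.* Put $A:=m^{-1}\log(1/\alpha)$ and $w:=N\gamma/m$. The bound (2.2) is at most $\alpha$ when $w-10\log(8w)\ge A$, and the left side of this inequality increases for $w\ge10$. The number $w_0:=A+10\log(1+A)+64$ satisfies it, because $w_0\le64(1+A)$ and $10\log512<64$. This proves the first assertion and the upper bounds in (3.2) and (3.3).

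By (2.3), we have $N^*\gamma+\sqrt{3N^*\gamma}\ge\log(1/(2\alpha))$. This gives the lower bound in (3.3). For $\alpha\le1/4$ it also shows that $N^*$ is at least an absolute constant times $K\log(1/\alpha)$. The lower bound in (3.2) follows, directly for $m<16$ and with Proposition 2 for $m\ge16$. □

The lower bounds use only convex piecewise linear problems with $\kappa\le K$. In view of Proposition 1, the relations (3.2) and (3.3) therefore also hold within the class studied in [20], with the original condition number.

It is not necessary to know the conditioning in advance. Suppose $N$ and $\alpha$ are given and satisfy (3.1) with $K=1$. One can then run the estimator with the largest $K$ allowed by (3.1), and it succeeds with probability at least $1-\alpha$ on every problem with $\kappa_*\le K$.

## 4. Examples

We begin with the median problem of [20, section 4], in which $h(x,\xi)=|x-\xi|$ and $\boldsymbol\xi$ is uniform on an odd number $r\ge3$ of equally spaced points. The values given there are $\kappa=r^2-1$ and $\beta=\frac12\log[r^2/(r^2-1)]$. Thus $\beta=\gamma(\kappa)$. Theorem 1 says that the exponent of this particular example can be secured for every convex problem which is at least as well conditioned.

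The second example shows that the SAA method does not secure it. Let $S=[0,1]$ and $h(x,\xi)=(q-\xi)x$, where $\boldsymbol\xi$ is a Bernoulli variable with parameter $p$ and $0<p<q<1$. Then $x_0=0$, and by Proposition 1 and (2.4),

$$\kappa_*=\kappa=\frac{p(1-p)}{(q-p)^2},\qquad\beta=q\log\frac qp+(1-q)\log\frac{1-q}{1-p}\le q\log\frac qp .$$

Fix $K$, take $q=p+\sqrt{p(1-p)/K}$, and let $p\to0$. Then $\kappa=K$ throughout, while $\beta\to0$. Hence no positive function of $\kappa$ bounds the SAA exponent from below.

The same example explains why $\widetilde x_N$ depends on $K$. Suppose a sequence of estimators has error probability tending to zero for every Bernoulli parameter $p'\in(q,1)$, where the solution is $1$. By Stein's lemma (see Dembo and Zeitouni [7, section 3.4]), its error exponent under $p$ is at most the Kullback–Leibler divergence of $p'$ from $p$. Letting $p'\downarrow q$, we see that this exponent is at most $\beta$. So for small $p$, the exponent $\gamma(K)$ is incompatible with consistency on arbitrarily ill conditioned problems.

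The third example shows that (2.5) fails for the SAA method, even if the prefactor is replaced by an arbitrary function of $N$ and $m$. Fix $N\ge10$ and an integer $r\ge3$. Let $S=\{x\in\mathbb R^2:0\le x_2\le x_1\le1\}$. Let $\boldsymbol\xi$ equal $0$ with probability $1-1/N$, and each of $1,\dots,r$ with probability $1/(Nr)$. Put

$$h(x,0):=x_1,\qquad h(x,j):=-Nx_1+2(N+1)\,|rx_2-jx_1|,\quad 1\le j\le r .$$

Consider the derivative at the origin in a direction $d=(1,s)$. At most one $j$ has $|rs-j|<1/2$. Hence $\eta(d)\ge1$ outside an event of probability at most $1/(Nr)$, and $\eta(d)\ge-N$ always. It follows that $x_0=0$ and
$$\mathbb E\,e^{-t\eta(d)}\le e^{-t}+e^{tN}/(Nr).$$
Therefore $\beta\to\infty$ as $r\to\infty$.

On the other hand, with probability $(1-1/N)^{N-1}\ge1/e$ the sample contains exactly one nonzero value $j$. In that case $\widehat f_N(1,j/r)=-1/N<0$. Thus $P(\widehat x_N\ne x_0)\ge1/e$ for every $r$, whereas the bound (2.5) for $\bar x_N$ tends to zero.

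Finally, $\kappa_*$ can be much smaller than $\kappa$. Let $h(x,\xi)=\xi x$ on $[0,1]$, where $\boldsymbol\xi$ is integrable, equals $-1$ with probability $1/2$, and is at least $3$ otherwise. The choice $Z=\min\{\boldsymbol\xi,3\}$ gives $\kappa_*\le4$. A heavy upper tail can make the ratio in (1.2) arbitrarily large, or infinite.

## 5. Conclusions

The proportionality between sample size and condition number proposed in [20] holds rigorously, in the worst-case sense, for convex stochastic programs. On the class $\kappa_*\le K$ with $K\ge1$, the best error exponent is exactly $\frac12\log(1+1/K)$, and for $\alpha\le1/4$ the necessary and sufficient sample size is of order $K(m+\log(1/\alpha))$. Separately, deleting $4m$ extreme scenarios from each comparison gives the exponent $\beta$ with a prefactor that does not depend on the number of scenarios or linear pieces.

We do not claim that the polynomial factors in (2.2) and (2.5) are optimal, and when $\ell$ is small the bound in (1.3) is better than (2.5). Our estimators are defined by comparisons between all pairs of feasible points. We do not know whether the same guarantees can be attained in polynomial time.
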